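\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A worst-case square-root lower bound on the rank of the Riemannian model for sensor network localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Toh, Xiao and Ye localize a sensor network in $\R^d$ by lifting it to $\R^r$ and running a Riemannian method on the manifold defined by the exact sensor-anchor distances. Guided by a logarithmic rank bound, they take $r=20$. We determine how large $r$ must be, in the worst case, to exclude traps, that is, non-global local minima enclosed by a positive barrier. For fixed $d\ge2$ and any rank between $d$ and $c_d\sqrt n$, we construct a range-limited trilateration network with $n$ sensors, bounded degree and exact data that has a trap at this rank. Without the range and degree restrictions, we obtain traps at rank $\sqrt{2m}-O(1)$, where $m$ is the number of measurements. The first bound is optimal up to a constant factor and the second up to an additive constant. Both constructions use tight clusters of sensors. For the unregularized model with exact data, we also prove that the worst-case relative error of the measured squared distances at second order critical points is $\Theta(r^{-1/2})$ as $r\to\infty$. The upper bound holds for all networks and all anchor positions, and the lower bound is attained by a well-conditioned network with $O(r)$ sensors.
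\end{abstract}

\section{Introduction}

\subsection{The low rank model for sensor network localization}
The subject of this paper is the problem
\begin{equation}\label{eq:snl}
\min\Big\{f(R):=\frac12\sum_{(i,j)\in\N}\big(\|R_i-R_j\|^2-d_{ij}^2\big)^2-\frac{\lambda}{2n}\sum_{i,j=1}^n\|R_i-R_j\|^2:\ R\in\M\Big\},
\end{equation}
where $\lambda\ge0$ and
\[
\M:=\big\{R\in\R^{n\times r}:\ \|R_i-a_k\|=\|P_i-a_k\|\ \ \forall (i,k)\in\G\big\}.
\]
Here $P_1,\dots,P_n\in\R^d$ are the unknown sensor positions, the $a_k\in\R^d$ are known anchors, and $\R^d$ is identified with $\R^d\times\{0\}\subset\R^r$. The sensor-anchor distances indexed by $\G$ are known exactly, and $d_{ij}\ge 0$ is a measurement of $\|P_i-P_j\|$. We call $r\ge d$ the \emph{rank} and write $m:=|\N|+|\G|$. Problem \eqref{eq:snl} is a Burer--Monteiro factorization of a semidefinite relaxation of sensor network localization (SNL).

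Tang, Toh, Xiao and Ye \cite{TTXY} proved that $\M$ is always a manifold, and they solved \eqref{eq:snl} with their Riemannian dimension-reduced second order method (RDRSOM). Their best results come from taking $r>d$ and using the truncated output as a warm start in $\R^d$. They discuss two choices of $r$. The first is the classical rank bound \cite{Barvinok,Pataki}, which is about $\sqrt{2m}$. The second is the bound $O(\log m)$ of So, Ye and Zhang \cite{SYZ}, which leads them to $r=20$. This choice works well in their experiments on range-limited networks with up to $10^4$ sensors. However, \cite{SYZ} concerns the existence of approximate low rank solutions, and says nothing about what a local method finds. We ask how far the first bound can be lowered, and what can still be guaranteed at small ranks.

For smooth semidefinite programs with generic linear cost, second order critical points are optimal above the classical bound \cite{BVB}. This is essentially sharp when the cost matrix can be chosen freely \cite{WW}, and it can fail for non-generic costs \cite{OSV}. In SNL there is much less freedom, since the graph is unweighted and all data come from one configuration in $\R^d$. For the complete graph with exact data and no anchors, spurious local minima exist when $r=d$ \cite{Song,CMRB}. They were shown to disappear at rank of order $d+\sqrt{nd}$ by Criscitiello, McRae, Rebjock and Boumal \cite{CMRB}, at rank $2(d+1)$ by Criscitiello \cite{Cris}, and finally at rank $d+1$ by Yan and Zhao \cite{YZ}. For incomplete graphs, rank $d+1$ is known to be insufficient \cite[footnote 1]{Cris}. We are not aware of an earlier lower bound for uniquely localizable networks in fixed dimension that grows with the size of the network.

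\subsection{Lower bounds on the rank}
We call \eqref{eq:snl} \emph{exact} if $\lambda=0$ and $d_{ij}=\|P_i-P_j\|$ on $\N$. A \emph{trap} is a bounded open set $U\subset\R^{n\times r}$ such that
\begin{equation}\label{eq:trap}
\inf_{\M}f\ <\ \inf_{\M\cap U}f\ <\ \inf_{\M\cap\partial U}f .
\end{equation}
A trap contains a non-global local minimizer that is enclosed by a barrier of positive height.

A network is a \emph{trilateration network} if its sensors can be ordered so that, for each sensor, its anchors and its earlier neighbors affinely span $\R^d$. These are among the easiest instances of SNL. With exact data the sensors can be located one at a time, and the semidefinite relaxation recovers $P$ \cite{SoYe,ZSY}. A network is \emph{range-limited} if, for some $\varrho>0$, the sets $\N$ and $\G$ consist of all pairs at true distance at most $\varrho$. For fixed $d\ge2$ we prove the following.

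\begin{itemize}
\item Whenever $r\ge d$ and $n\ge C_dr^2$, there is a range-limited trilateration network with $n$ sensors and bounded degree whose exact problem has a trap at rank $r$ (Theorem~\ref{thm:range}). Thus ranks of order $\log n$, and indeed all ranks $o(\sqrt n)$, fail to exclude traps.

\item For trilateration networks on general graphs, traps occur at rank $\sqrt{2m}-O(1)$, even when every sensor has at least $d$ affinely independent anchors (Theorem~\ref{thm:sharp}).

\item For the exact problem on any network with $r>d+36$, the relative $\ell_2$ error of the measured squared distances at a second order critical point is at most $10/(\sqrt{r-d}-6)$ (Theorem~\ref{thm:upper}, which also allows noise). For $r\ge d+2$, a well-conditioned network with $6(r-d)+1$ sensors has a local minimizer whose relative error exceeds $1/(10\sqrt{r-d})$ (Theorem~\ref{thm:lower}).
\end{itemize}

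An argument of Burer and Monteiro \cite{BM}, recalled in Proposition~\ref{prop:notrap}, excludes traps when $r\ge\sqrt{2m}+d+2$. The first result is therefore optimal up to a constant factor, and the second up to an additive constant.

These are worst-case statements. The first two use tight clusters of sensors, and we do not estimate the height of their barriers. We make no claim about uniformly random networks or about the probability of failure from a random starting point, so there is no conflict with the experiments in \cite{TTXY}.

For the first two results, we build planar linkages whose realization spaces in $\R^r$ are disconnected, and then perturb them into trilateration networks. Perturbing an instance with several global minimizers to create spurious ones is an idea used for matrix completion by Yal\c{c}\i n et al.\ \cite{Yalcin}. Our linkages use the rigidified parallelogram of Kempe-type constructions \cite{KM}, and the description of a braced grid by one vector per row and column \cite{BC}. For the third result, we sum the second order condition over a family of directions, as Mei et al.\ \cite{Mei} do for max-cut. Without anchors, a bound of the same order follows readily from the argument of \cite[Lemma 3.3]{CMRB}. Those directions are not tangent to $\M$. We replace them by reflected directions, which give a constant independent of the anchors.

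\subsection{Organization}
Section~\ref{sec:traps} collects basic facts about $\M$ and about traps. Section~\ref{sec:lower} proves the two lower bounds on the rank. Section~\ref{sec:acc} studies the accuracy of second order critical points.

\subsection{Notations}
The rows of a matrix $V\in\R^{n\times r}$ are viewed as vectors $V_i\in\R^r$, and $V_{ij}:=V_i-V_j$. We write $e_1,\dots,e_r$ for the standard basis of $\R^r$, and set $q:=r-d$ and $b_l:=e_{d+l}$ for $l\in[q]$. All norms are Euclidean or Frobenius norms. The symbol $C_d$ denotes a constant that depends only on $d$.

\section{Traps of the low rank model}\label{sec:traps}

\subsection{Preliminaries on the feasible set}
Suppose sensor $i$ has at least one anchor. Let $c_i$ be the projection of $P_i$ onto the affine hull of its anchors, let $L_i\subset\R^d$ be the direction space of this hull, and let $\rho_i:=\|P_i-c_i\|$. The next lemma is an explicit form of the manifold property in \cite[Section 3]{TTXY}.

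\begin{lemma}\label{lem:sphere}
The feasible set of $R_i$ is $\{x\in\R^r:\ x-c_i\perp L_i,\ \|x-c_i\|=\rho_i\}$.
\end{lemma}

\begin{proof}
Subtracting the squared constraints from each other gives $x-P_i\perp L_i$, or equivalently $x-c_i\perp L_i$. Under this condition $\|x-a_k\|^2=\|x-c_i\|^2+\|c_i-a_k\|^2$, so each constraint reads $\|x-c_i\|=\rho_i$.
\end{proof}

We say that sensor $i$ is \emph{pinned} if $\rho_i=0$. This holds when its anchors affinely span $\R^d$. The \emph{realization space} of a network is
\[
\Z:=\{R\in\M:\ \|R_{ij}\|=\|P_{ij}\|\ \ \forall (i,j)\in\N\},
\]
which is the set of global minimizers of the exact problem. Applying Lemma~\ref{lem:sphere} to one sensor after another shows that $\Z=\{P\}$ for a trilateration network, at every rank.

A point $R\in\M$ is \emph{second order critical} if the Riemannian gradient of $f$ vanishes at $R$ and the Riemannian Hessian is positive semidefinite.

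\begin{lemma}\label{lem:S}
Let $R$ be second order critical and let $\omega_{ij}:=\|R_{ij}\|^2-d_{ij}^2$. There are numbers $\mu_i$ such that the quadratic form
\[
S(V):=\sum_{(i,j)\in\N}\omega_{ij}\|V_{ij}\|^2-\frac{\lambda}{2n}\sum_{i,j=1}^n\|V_{ij}\|^2+\sum_{i=1}^n\mu_i\|V_i\|^2
\]
satisfies
\begin{align}
&f(Y)-f(R)=S(Y-R)+\frac12\sum_{(i,j)\in\N}\big(\|Y_{ij}\|^2-\|R_{ij}\|^2\big)^2 &&\forall\, Y\in\M,\label{eq:expand}\\
&S(V)+2\sum_{(i,j)\in\N}\ip{R_{ij}}{V_{ij}}^2\ge0 &&\forall\, V\in{\rm T}_R\M.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
If sensor $i$ has an anchor and is not pinned, first order criticality gives $\mu_i$ with $\nabla_if(R)+2\mu_i(R_i-c_i)\in L_i$. For the other sensors put $\mu_i=0$. Let $\Delta=Y-R$. In the first case, $\Delta_i\perp L_i$ and $2\ip{R_i-c_i}{\Delta_i}=-\|\Delta_i\|^2$. In the other cases, $\nabla_if(R)=0$ or $\Delta_i=0$. Hence $\ip{\nabla f(R)}{\Delta}=\sum_i\mu_i\|\Delta_i\|^2$, and expanding $f(R+\Delta)$ gives \eqref{eq:expand}. Along a smooth curve $Y(t)\in\M$ with $Y(0)=R$ and $Y'(0)=V$, the coefficient of $t^2$ in \eqref{eq:expand} is the left side of \eqref{eq:second}. It is nonnegative because $R$ is second order critical.
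\end{proof}

\subsection{Basic properties of traps}
We first show that traps are stable under changes of the data.

\begin{lemma}\label{lem:stable}
Fix $\N$, $\G$ and the anchors, and let a bounded open set $U$ satisfy the second inequality in \eqref{eq:trap}. This inequality persists under all sufficiently small changes of $P$, $(d_{ij})$ and $\lambda$, and $\inf_{\M\cap U}f$ is continuous at the given data. If $U$ is a trap, it remains a trap.
\end{lemma}

\begin{proof}
Let primed data converge to the given data. Every $R\in\M$ is a limit of points $R'\in\M'$. Indeed, take $R_i'=R_i$ if sensor $i$ has no anchor, $R'_i=P_i'$ if $\rho_i=0$, and $R_i'=c_i'+\rho_i'(R_i-c_i)/\rho_i$ otherwise. Conversely, every limit of points of $\M'$ lies in $\M$. Thus, for open $O$ and compact $K$,
\[
\limsup\ \inf_{\M'\cap O}f'\le\inf_{\M\cap O}f,\qquad \liminf\ \inf_{\M'\cap K}f'\ge\inf_{\M\cap K}f .
\]
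Apply these with $O=U$, $O=\R^{n\times r}$, $K=\overline U$ and $K=\partial U$, and note that $\inf_{\M\cap\overline U}f=\inf_{\M\cap U}f$.
\end{proof}

Next we relate traps to RDRSOM. At an iterate $R^k$, this method takes a global minimizer $\xi_k$ of the model
\[
\phi_k(\xi):=f(R^k)+\ip{{\rm grad}f(R^k)}{\xi}+\tfrac12\ip{{\rm Hess}f(R^k)[\xi]}{\xi}+\tfrac{\gamma_k}{6}\|\xi\|^3,\qquad\gamma_k>0,
\]
over a linear subspace of the tangent space, and sets $R^{k+1}={\rm Retr}_{R^k}(\xi_k)$.

\begin{proposition}\label{prop:capture}
Let $U$ be a trap, and let $R^0\in\M\cap U$ satisfy $f(R^0)<\inf_{\M\cap\partial U}f$. Suppose each $\gamma_k$ is large enough that $f({\rm Retr}_{R^k}(t\xi_k))\le\phi_k(t\xi_k)$ for all $t\in[0,1]$. Then all iterates lie in $U$, however the subspaces are chosen.
\end{proposition}

\begin{proof}
Let $\psi(t):=\phi_k(t\xi_k)$. Since $\phi_k(\xi_k)\le\phi_k(-\xi_k)$, we have $\psi'(0)\le0$. Also $\psi'(1)=0$, and $\psi'$ is convex on $[0,1]$. Hence $\psi\le f(R^k)$ on $[0,1]$. By induction, the iterates are joined by a continuous path in $\M$ on which $f\le f(R^0)$. This path cannot meet $\partial U$.
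\end{proof}

The following upper bound is the benchmark for our constructions. Its proof is the standard one \cite{BM,Journee}, adapted to \eqref{eq:snl}. It does not exclude non-global local minimizers that have no barrier.

\begin{proposition}\label{prop:notrap}
If $q(q+1)/2>m+1$, and in particular if $r\ge\sqrt{2m}+d+2$, then \eqref{eq:snl} has no trap.
\end{proposition}

\begin{proof}
Suppose $U$ is a trap. Let $[A,W]$ minimize $f$ on $\M\cap U$, where $W\in\R^{n\times q}$. Consider the following linear equations for a symmetric $q\times q$ matrix $B$:
\[
\ip{W_{ij}}{BW_{ij}}=0\ \text{ on }\N,\qquad \ip{W_i}{BW_i}=0\ \text{ if $i$ has an anchor},\qquad \sum_{i,j=1}^n\ip{W_{ij}}{BW_{ij}}=0 .
\]
There are at most $m+1$ equations, so there is a solution $B\neq0$. After multiplying by a scalar, its smallest eigenvalue is $-1$. The path $[A,W(I+tB)^{1/2}]$, $t\in[0,1]$, is feasible and $f$ is constant on it, so it stays in $U$. Its endpoint $R$ is a local minimizer, and some unit vector $b\perp\R^d$ is orthogonal to all rows of $R$.

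Let $Y\in\M$ and $k\in[r]$. The matrix $V^k$ with rows $\ip{Y_i-R_i}{e_k}\,b$ is tangent at $R$, and $\ip{R_{ij}}{V^k_{ij}}=0$. So \eqref{eq:second} gives $S(Y-R)=\sum_kS(V^k)\ge0$. By \eqref{eq:expand}, $R$ is a global minimizer, which contradicts \eqref{eq:trap}.
\end{proof}

\section{Lower bounds for trilateration networks}\label{sec:lower}

\subsection{From disconnected realization spaces to traps}
A \emph{skeleton} is a network whose graph $\N$ is connected and in which the anchors of some sensor affinely span $\R^d$. We call its sensors \emph{nodes}, and we allow their positions to coincide.

Fix a spanning tree of $\N$. A \emph{blow-up} replaces every node by a cluster of at least $d+1$ sensors, each with the position and the anchors of that node. Its edges are all pairs inside a cluster, all pairs between clusters adjacent in the tree, and a nonempty set of pairs between the two clusters of each remaining edge of $\N$.

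\begin{lemma}\label{lem:transfer}
Suppose the realization space of a skeleton at rank $r$ is disconnected, and fix a blow-up. There is $\epsilon>0$ with the following property. If each sensor is moved by less than $\epsilon$ in $\R^d$, so that every cluster affinely spans $\R^d$, then the result is a trilateration network whose exact problem has a trap at rank $r$.
\end{lemma}

\begin{proof}
Before the sensors are moved, the edges inside clusters have length zero. So the realization space $\Z$ of the blow-up is homeomorphic to that of the skeleton. It is compact because the graph is connected and some sensor is pinned. Write $\Z=\Z_0\cup\Z_1$ with disjoint nonempty compact sets and $P\in\Z_0$. Let $U$ be a bounded open neighborhood of $\Z_1$ whose closure misses $\Z_0$. The exact objective vanishes on $\Z_1$ and is positive on the compact set $\M\cap\partial U$. By Lemma~\ref{lem:stable}, the second inequality in \eqref{eq:trap} holds for the exact problem of every $P'$ close to $P$. We may also assume $P'\notin\overline U$.

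Order the clusters along the tree, starting from one whose anchors affinely span $\R^d$. Every later sensor is adjacent to a whole earlier cluster, so the moved network is a trilateration network. Hence $P'$ is the only zero of its objective on its feasible set. The minimum over the feasible points of $\overline U$ is therefore positive, which is the first inequality in \eqref{eq:trap}.
\end{proof}

Both skeletons below rely on two facts that hold in every Euclidean space.
\begin{itemize}
\item[(F1)] Three points that have the same pairwise distances as three distinct collinear points are themselves collinear, with the same ratio.
\item[(F2)] If $z_0$, $z_1$ and $(1-\theta)z_0+\theta z_1$ have equal norms and $0<\theta<1$, then $z_0=z_1$.
\end{itemize}

\subsection{Range-limited networks of bounded degree}
Let $\kappa:=\cos72^\circ$, and let $\nu_s:=(\cos\frac{2\pi s}5,\sin\frac{2\pi s}5)\in\R^2\subset\R^d$ for $s\in\mathbb Z_5$. Consider the following system for $5r$ vectors $u_{s,i}\in\R^r$:
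\begin{equation}\label{eq:system}
\|u_{s,i}\|^2=1,\qquad \ip{u_{s,i}}{u_{s+1,j}}=\kappa\qquad (s\in\mathbb Z_5,\ i,j\in[r],\ i\ne j).
\end{equation}
It has the planar solution $u_{s,i}=\nu_s$, which ignores $i$. It also has a solution that ignores $s$. The $r\times r$ matrix with diagonal entries $1$ and all other entries $\kappa$ is positive definite, so it is the Gram matrix of a basis $v_1,\dots,v_r$ of $\R^r$, and we may take $u_{s,i}=v_i$. Let $\Omega$ be the orbit of this second solution under the orthogonal group ${\rm O}(r)$.

\begin{lemma}\label{lem:orbit}
The set $\Omega$ is open and closed in the solution set of \eqref{eq:system}, and it does not contain the planar solution.
\end{lemma}

\begin{proof}
The orbit is compact, and its elements do not depend on $s$. It remains to prove openness, which we do by infinitesimal rigidity as in \cite{AR}. Let $(\dot u_{s,i})$ solve the linearization of \eqref{eq:system} at $u_{s,i}=v_i$, and define matrices $G_s$ by $G_s(i,j):=\ip{\dot u_{s,i}}{v_j}$. They determine $\dot u$ because the $v_j$ form a basis. The linearized equations say that each $G_s$ has zero diagonal and that $G_{s+1}=-G_s^\top$. Applying this relation five times gives $G_s=-G_s^\top$. So the equations hold exactly when all $G_s$ equal one skew-symmetric matrix, and the kernel has dimension $r(r-1)/2$.

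Choose a maximal subset of the equations \eqref{eq:system} whose gradients are independent at this point. Locally it defines a manifold of dimension $r(r-1)/2$ that contains all solutions. Since ${\rm O}(r)$ acts freely on bases, $\Omega$ is an embedded manifold of the same dimension. Hence all solutions near this point lie in $\Omega$. By invariance, the same holds at every point of $\Omega$.
\end{proof}

The graph of \eqref{eq:system} is dense. We now encode it in a planar range-limited network of bounded degree with $O(r^2)$ nodes.

\medskip\noindent\textbf{Bars.}
The \emph{joints} are the points $J(s,i,j):=300(i\nu_s+j\nu_{s+1})$ with $0\le i,j\le r$. For $i,j\in[r]$, the \emph{cell} $(s,i,j)$ is the rhombus with corners $J(s,i',j')$, where $i'\in\{i-1,i\}$ and $j'\in\{j-1,j\}$. The cells form five $r\times r$ grids arranged as a five-pointed star. Let $\theta_i=1/3$ for odd $i$ and $\theta_i=2/3$ for even $i$. The \emph{rung} of cell $(s,i,j)$ is the segment
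\[
\big[\,J(s,i-1,j-1)+300\,\theta_i\nu_{s+1},\ \ J(s,i,j-1)+300\,\theta_i\nu_{s+1}\,\big].
\]
It is parallel to $\nu_s$, and its two \emph{feet} lie on the sides of the cell that are parallel to $\nu_{s+1}$. Because $\theta_i$ alternates, distinct rungs are disjoint. The rung is \emph{welded} if $i\ne j$. A \emph{bar} is a side of a cell or a rung. There are at most $25r^2$ bars, all of length $300$.

\medskip\noindent\textbf{Nodes and edges.}
On each bar, put a node at every point at integer distance from its ends, with two exceptions:
\begin{itemize}
\item[(a)] unless the bar is a welded rung, omit the points at distance $1,\dots,18$ from either end;
\item[(b)] on a side, at each foot, omit the points at distance $1,\dots,15$ from the foot in the direction at angle $72^\circ$ to the rung, and those at distance $1,2,3$ in the opposite direction.
\end{itemize}
There are at most $7525r^2$ nodes. Choose $\varrho\in(20,20.5)$ different from every distance between nodes, and join all pairs at distance at most $\varrho$. We call the resulting graph, with its edge lengths, the \emph{star}. A \emph{placement} of the star is a map of its nodes into $\R^r$ that preserves the edge lengths.

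\begin{lemma}\label{lem:star}
The degrees of the star are bounded by an absolute constant. For a placement of the star, let $300u_{s,i}$ be the vector from the image of $J(s,i-1,0)$ to the image of $J(s,i,0)$. Then $(u_{s,i})$ solves \eqref{eq:system}, and every solution of \eqref{eq:system} arises in this way.
\end{lemma}

\begin{proof}
We first identify the edges. The points $100(i\nu_s+j\nu_{s+1})$, with $i,j$ nonnegative integers, are the vertices of a tiling of the plane by rhombi, and every bar is a union of three edges of this tiling. A vertex of the tiling is at distance at least $100\sin72^\circ>95$ from each tiling edge that does not contain it. Hence disjoint tiling edges, and disjoint bars, are more than $95$ apart. In particular, only a bounded number of bars come within range of any node, which bounds the degrees.

If two sides share a joint, they meet at an angle of at least $72^\circ$. Their other nodes are at distances $x,y\ge19$ from the joint, so the squared distance between two such nodes is at least $2(1-\kappa)xy>498$. Next, consider an unwelded rung and a side that carries one of its feet. Take a node of the rung at distance $y\ge19$ from the foot, and a node of the side at distance $x>0$. By (b), their squared distance is either
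\[
x^2+y^2-2\kappa xy>429\quad(x\ge16)\qquad\text{or}\qquad x^2+y^2+2\kappa xy>423\quad(x\ge4).
\]
Here each convex quadratic is smallest at the corner of its quadrant, since both partial derivatives are positive there. All three bounds exceed $20.5^2=420.25$. Thus every edge either joins two nodes of one bar, or joins a welded rung to a side that carries one of its feet.

Now consider a placement. Any three consecutive nodes of a bar span a length of at most $20$, so they are pairwise adjacent. By (F1), each bar is placed isometrically on a segment. In cell $(s,i,j)$, let $z_0,z_1$ be the placed vectors of the two sides parallel to $\nu_s$. The placed vector of the rung is $(1-\theta_i)z_0+\theta_iz_1$, so $z_0=z_1$ by (F2). Therefore every cell is placed as a parallelogram. Since $J(s,0,j)=J(s+1,j,0)$, the placement is, up to a translation,
\begin{equation}\label{eq:place}
J(s,i,j)\ \longmapsto\ 300\Big(\sum_{k\le i}u_{s,k}+\sum_{k\le j}u_{s+1,k}\Big),
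\end{equation}
extended affinely to each cell, and the $u_{s,k}$ are unit vectors. The rung of cell $(s,i,j)$ has direction $u_{s,i}$, and the sides that carry its feet have direction $u_{s+1,j}$. If the rung is welded, its node at distance $1$ from a foot is adjacent to the side's node at distance $4$ from that foot. This edge forces $\ip{u_{s,i}}{u_{s+1,j}}=\kappa$.

Conversely, given a solution of \eqref{eq:system}, the map \eqref{eq:place} is isometric on every bar and on every cell with a welded rung. It therefore preserves all edge lengths.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{thm:range}
Let $d\ge2$. There is a constant $C_d$ such that, for all $r\ge d$ and $n\ge C_dr^2$, some range-limited trilateration network in $\R^d$ has $n$ sensors, $d+1$ anchors and maximum degree at most $C_d$, and its exact problem has a trap at rank $r$.
\end{theorem}

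\begin{proof}
We first adjust the size. Extend the ray from the origin through the tip $J(0,r,r)$, and add nodes on it beyond the tip at spacing $20$, until there are $\lfloor n/(d+1)\rfloor$ nodes in total. The other nodes of the star lie in the disk of radius $\|J(0,r,r)\|$ about the origin, at distance at least $19$ from the tip. Their distance to each new node is thus at least $\sqrt{19^2+20^2}>\varrho$. So the range rule only attaches a path to the tip.

Let $z$ be the midpoint of one rung. All nodes within range of $z$ lie on that rung. Choose $d+1$ affinely independent anchors so close to $z$ that each is at distance less than $\varrho$ from these nodes and more than $\varrho$ from all others. The anchor constraints pin these nodes and impose nothing else. We have obtained a skeleton.

By Lemmas~\ref{lem:orbit} and~\ref{lem:star}, the realizations with $(u_{s,i})\in\Omega$ form an open and closed subset of $\Z$ that does not contain $P$. This subset is nonempty. Indeed, take the placement \eqref{eq:place} with $u_{s,i}=v_i$, move it by an isometry of $\R^r$ so that the chosen rung is in its true position, and attach the path. Hence $\Z$ is disconnected.

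Replace each node by $d+1$ sensors, and put the at most $d$ remaining sensors into one cluster. Take the blow-up that joins all pairs between adjacent clusters. It is range-limited and has bounded degree. No sensor-sensor or sensor-anchor distance equals $\varrho$, so small motions do not change its graph. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

For networks of bounded degree we have $m=O(n)$. So Theorem~\ref{thm:range} and Proposition~\ref{prop:notrap} show that the rank needed to exclude traps in this class is $\Theta(\sqrt n)$.

\begin{remark}
The trap is far from the truth. When $u_{s,i}=v_i$, the map \eqref{eq:place} folds the five arms of the star onto each other. Its five tips coincide, although their true positions are more than $300r$ apart. The trap can be taken inside any neighborhood of these folded realizations.
\end{remark}

\begin{remark}\label{rem:robust}
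By Lemma~\ref{lem:stable}, each trap constructed in this paper persists on an open set of sensor positions, under sufficiently small noise, and for sufficiently small $\lambda>0$. The tolerances depend on the network. Dilating a network by a factor $t$ has the same effect as replacing $\lambda$ by $\lambda/t^2$. So any prescribed $\lambda>0$ is admissible after a dilation.
\end{remark}

\subsection{The sharp constant for general graphs}
Without the range rule, we can spend a single measurement on each edge of an $r$-dimensional simplex, and only $O(r)$ measurements on everything else.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$. For every $r\ge d$, there is a trilateration network in $\R^d$ with $5(d+1)(r+2)$ sensors and $m\le r^2/2+C_dr$ whose exact problem has a trap at rank $r$. In particular, $r\ge\sqrt{2m}-C_d$. Moreover, every sensor has at least $d$ affinely independent anchors, so $\M$ is compact.
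\end{theorem}

\begin{proof}
The nodes of the skeleton are the pairs $(i,z)$ with $0\le i\le r+1$ and $z\in\{-2,\dots,2\}$. Given unit vectors $u_1,\dots,u_{r+1},v,w$, and with $u_0:=0$, consider the configuration
\begin{equation}\label{eq:prism}
(i,z)\mapsto u_i+\tfrac z2\,v\quad(z\ge0),\qquad (i,z)\mapsto u_i+\tfrac{|z|}2\,w\quad(z\le0).
\end{equation}
Let $\ell:=\sqrt{2+2/r}<2$. The true configuration is \eqref{eq:prism} with planar vectors such that $u_1=\dots=u_{r+1}$ and $\|v-w\|=\ell$. The edges are:
\begin{itemize}
\item[(E1)] for each $i$, all pairs in $\{(i,0),(i,1),(i,2)\}$ and all pairs in $\{(i,0),(i,-1),(i,-2)\}$;
\item[(E2)] the pairs $\{(0,z),(i,z)\}$ for all $i\ge1$ and all $z$, which have length $1$;
\item[(E3)] the pairs $\{(i,2),(j,-2)\}$ with $1\le i<j$ or $1=j<i$, which have length $\ell$.
\end{itemize}
This graph is connected and has $r^2/2+O(r)$ edges. Pin the node $(0,0)$ at the origin with $d+1$ affinely independent anchors.

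By (F1) and (F2), the edges (E1) and (E2) force every realization in $\R^r$ to have the form \eqref{eq:prism}. Conversely, every configuration \eqref{eq:prism} preserves their lengths. Put $h:=v-w$. The edges (E3) say that $\|u_i-u_j+h\|=\ell$. Comparing the pairs $(1,j)$ and $(j,1)$ gives $\ip{h}{u_j-u_1}=0$. Hence
\[
h\perp u_i-u_j,\qquad \|u_i-u_j\|^2=\ell^2-\|h\|^2\qquad(1\le i<j\le r+1).
\]
If $\|h\|<\ell$, then $u_1,\dots,u_{r+1}$ are distinct and equidistant. Their differences then span $\R^r$, so $h=0$. Thus $\|h\|\in\{0,\ell\}$ on the realization space. The true configuration has $\|h\|=\ell$. We obtain a realization $X$ with $h=0$ by taking $v=w$ and letting the $u_i$ be the vertices of a regular simplex inscribed in the unit sphere, whose edge length is $\ell$.

We now add anchors that keep $X$ feasible. After a generic rotation of $X$ about the origin, every node $p$ satisfies one of two conditions: $X_p=P_p$, or the projection of $X_p$ onto $\R^d$ differs from $P_p$. In both cases the set
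\[
\{a\in\R^d:\ \|X_p-a\|=\|P_p-a\|\}=\{a\in\R^d:\ 2\ip{X_p-P_p}{a}=\|X_p\|^2-\|P_p\|^2\}
\]
contains a hyperplane of $\R^d$. Give each node $p\neq(0,0)$ a set of $d$ affinely independent anchors in this hyperplane. Both values of $\|h\|$ still occur, so the realization space is disconnected.

Finally, apply Lemma~\ref{lem:transfer} with clusters of size $d+1$ and with a single pair for each edge outside the spanning tree. The clusters, the tree and the anchors contribute $O(d^2r)$ measurements. Hence $2m\le r^2+2C_dr\le(r+C_d)^2$.
\end{proof}

\section{Accuracy of second order critical points}\label{sec:acc}

Although small ranks do not exclude traps, they do limit how badly a local minimizer can fit the data. For $R\in\M$, define vectors $y,\zeta\in\R^{\N}$ and a scale $D$ by
\[
y_{ij}:=\|R_{ij}\|^2-\|P_{ij}\|^2,\qquad \zeta_{ij}:=\|P_{ij}\|^2-d_{ij}^2,\qquad D^2:=\sum_{(i,j)\in\N}\ell_{ij}^4,
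\]
where $\ell_{ij}:=\max\{d_{ij},\|P_{ij}\|\}$. Thus $\zeta$ is the noise. For exact data, $\|y\|/D$ is the relative error of the measured squared distances.

\subsection{An upper bound for all networks}
For $x\in\R^r\setminus\{0\}$, let $H_x$ be the reflection in the hyperplane $x^\perp$, and let $H_0:=I$. Define the matrices $T_k(x):=\ip{x}{e_k}H_x$ for $k\in[r]$.

\begin{lemma}\label{lem:reflect}
Let $x,x',z\in\R^r$ and $E_k:=T_k(x)-T_k(x')$. With sums over $k\in[r]$ and $l\in[q]$,
\begin{gather}
(q-1)\|x-x'\|^2\le\sum_{k,l}\|E_kb_l\|^2\le(q+8)\|x-x'\|^2,\label{eq:ref1}\\
\sum_{k,l}\ip{z}{E_kb_l}^2\le5\|z\|^2\|x-x'\|^2 .\label{eq:ref2}
\end{gather}
\end{lemma}

\begin{proof}
Since $H_x$ and $H_{x'}$ are orthogonal, expanding the squares gives
\begin{equation}\label{eq:ident}
\sum_k\|E_kz\|^2=\|x-x'\|^2\|z\|^2+\ip{x}{x'}\,\|(H_x-H_{x'})z\|^2 .
\end{equation}
The last term vanishes if $x=0$ or $x'=0$. Otherwise let $\vartheta$ be the angle between $x$ and $x'$. The matrix $H_x-H_{x'}$ has squared spectral norm $4\sin^2\vartheta$ and squared Frobenius norm $8\sin^2\vartheta$. Moreover,
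\[
\ip{x}{x'}\sin^2\vartheta=\|x\|\|x'\|(1-\cos\vartheta)\cdot\cos\vartheta\,(1+\cos\vartheta).
\]
The first factor lies in $[0,\frac12\|x-x'\|^2]$ and the second in $[-\frac14,2]$. So the product lies between $-\frac18\|x-x'\|^2$ and $\|x-x'\|^2$. Summing \eqref{eq:ident} over $z=b_1,\dots,b_q$ now gives \eqref{eq:ref1}. Since $E_k$ is symmetric, $\sum_l\ip{z}{E_kb_l}^2\le\|E_kz\|^2$, and \eqref{eq:ident} gives \eqref{eq:ref2}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\lambda=0$ and $q=r-d>36$. For every network and all measurements $d_{ij}$, every second order critical point of \eqref{eq:snl} satisfies
\[
\|y\|\le\frac{10D+\sqrt q\,\|\zeta\|}{\sqrt q-6}.
\]
\end{theorem}

\begin{proof}
Let $\Delta:=R-P$. We have $f(P)=\frac12\|\zeta\|^2$ and $f(R)=\frac12\|y+\zeta\|^2$. So \eqref{eq:expand} with $Y=P$ gives
\begin{equation}\label{eq:Sdelta}
S(\Delta)=-\|y\|^2-\ip{y}{\zeta}.
\end{equation}
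For $k\in[r]$ and $l\in[q]$, let $V^{kl}$ have rows $V^{kl}_i:=T_k(\Delta_i)b_l$. We check that $V^{kl}$ is tangent at $R$. If sensor $i$ is pinned, then $\Delta_i=0$ and $V^{kl}_i=0$. If $a$ is any anchor of sensor $i$, then $P_i-a$ and $R_i-a$ have equal norms and differ by $\Delta_i$, so $H_{\Delta_i}$ exchanges them. Hence
\[
\ip{H_{\Delta_i}b_l}{R_i-a}=\ip{b_l}{P_i-a}=0 .
\]
It follows that $V_i^{kl}$ is orthogonal to $L_i$ and to $R_i-c_i$, as required.

We have $\sum_{k,l}\|V_i^{kl}\|^2=q\|\Delta_i\|^2$ exactly, so the multipliers $\mu_i$ produce no error term. By \eqref{eq:ref1}, $\sum_{k,l}\|V^{kl}_{ij}\|^2=(q+\chi_{ij})\|\Delta_{ij}\|^2$ for some $\chi_{ij}\in[-1,8]$. Summing \eqref{eq:second} over $k,l$ and using \eqref{eq:ref2}, we get
\begin{equation}\label{eq:sum}
-qS(\Delta)\le\sum_{(i,j)\in\N}\big(\omega_{ij}\chi_{ij}+10\|R_{ij}\|^2\big)\|\Delta_{ij}\|^2 .
\end{equation}
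Now $\omega_{ij}\chi_{ij}\le8\|R_{ij}\|^2+d_{ij}^2$ and $\|R_{ij}\|^2\le|y_{ij}|+\ell_{ij}^2$. Also $\|\Delta_{ij}\|^2\le2\|R_{ij}\|^2+2\|P_{ij}\|^2\le2|y_{ij}|+4\ell_{ij}^2$. So each summand in \eqref{eq:sum} is at most
\[
(18|y_{ij}|+19\ell_{ij}^2)(2|y_{ij}|+4\ell_{ij}^2)\le(6|y_{ij}|+10\ell_{ij}^2)^2 .
\]
With \eqref{eq:Sdelta} and the triangle inequality, this gives $q\|y\|(\|y\|-\|\zeta\|)\le(6\|y\|+10D)^2$. If $\|y\|\ge\|\zeta\|$, we conclude that $\sqrt q(\|y\|-\|\zeta\|)\le6\|y\|+10D$. The same inequality is trivial if $\|y\|<\|\zeta\|$. Rearranging proves the theorem.
\end{proof}

\subsection{A matching example}
We show that the rate $q^{-1/2}$ cannot be improved. The example also shows that traps at rank $\Omega(\sqrt m)$ do not require a nearly ambiguous network, because it satisfies a global error bound with an absolute constant.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $q=r-d\ge2$. There is a trilateration network in the unit ball of $\R^d$, with $6q+1$ sensors (some at equal positions) and $3(d-1)$ anchors, in which every sensor has at least $d$ affinely independent anchors and the exact problem has the following properties.
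\begin{itemize}
\item[(i)] $f(R)\ge\frac1{81}\sum_i\|R_i-P_i\|^4$ for all $R\in\M$.
\item[(ii)] There is a trap with a minimizer $X$ at which $\|y\|>D/(10\sqrt q)$.
\item[(iii)] For every sensor but one, the projection of $X_i$ onto $\R^d$ is at distance $1$ from $P_i$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The network.} In this proof, $\nu_1,\nu_2,\nu_3$ are planar unit vectors at mutual angles of $120^\circ$. Put
\[
\beta:=\frac1{18q-17},\qquad c:=3(q-1)\beta\in\Big[\frac3{19},\frac16\Big).
\]
One sensor, the \emph{hub}, is at the origin. The others are indexed by $(s,i,\sigma)\in[3]\times[q]\times\{\pm1\}$ and have true position $(1-c)\nu_s$. The anchors of such a sensor are the two points $2c\nu_{s'}$ with $s'\ne s$, together with $d-2$ further points of the unit ball that depend only on $s$. We choose these so that the $d$ anchors affinely span the hyperplane $\{x\in\R^d:\ip{x}{\nu_s}=-c\}$. The hub has all the anchors and is adjacent to all other sensors. This already makes the network a trilateration network. In addition, we join $(s,i,\sigma)$ to $(s',j,\sigma')$ whenever $s\ne s'$ and $i\ne j$. We call these $12q(q-1)$ edges the \emph{cross edges}.

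By Lemma~\ref{lem:sphere}, the hub is pinned, and the feasible positions of sensor $(s,i,\sigma)$ are
\[
(t-c)\nu_s+w,\qquad w\in{\rm span}(b_1,\dots,b_q),\quad t^2+\|w\|^2=1 .
\]
The true position has $t=1$. In these coordinates, the residuals of a hub edge and of a cross edge are
\begin{equation}\label{eq:res}
2c(1-t)\qquad\text{and}\qquad tt'-3c(t+t')-2\ip{w}{w'}-\beta,
\end{equation}
where we used $1-6c=\beta$. The squared distance of the sensor to its true position is $2(1-t)$. Since $c^2/2>1/81$, the hub edges give (i).

\medskip\noindent\emph{A critical point.}
Let $X$ assign $t=0$ and $w=\sigma b_i$ to sensor $(s,i,\sigma)$. Then (iii) holds. We regard $f$ as the polynomial in the variables $(t,w)$ given by half the sum of the squares of \eqref{eq:res}. At $X$, each sensor other than the hub lies on $4(q-1)$ cross edges, each with residual $-\beta$. So its $t$-derivative is $12(q-1)\beta c-4c^2=0$. Its $w$-gradient also vanishes, because the vectors $w'$ of its neighbors sum to zero. Thus $X$ is critical, and the Riemannian Hessian is the restriction of the ordinary Hessian of this polynomial to the tangent space.

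\medskip\noindent\emph{The Hessian.}
A tangent vector has $\dot w\perp b_i$ at sensor $(s,i,\sigma)$. We split it into even and odd parts in $\sigma$:
\[
\dot t=\alpha_{si}+\sigma\tau_{si},\qquad \dot w=\sum_{k\ne i}(g^k_{si}+\sigma h^k_{si})\,b_k .
\]
The derivative of the residual of the cross edge between $(s,i,\sigma)$ and $(s',j,\sigma')$ is the negative of
\[
3c(\alpha_{si}+\alpha_{s'j})+\sigma(3c\tau_{si}+2g^i_{s'j})+\sigma'(3c\tau_{s'j}+2g^j_{si})+2\sigma\sigma'(h^j_{si}+h^i_{s'j}).
\]
This edge contributes the square of this expression, plus $-2\beta(\dot t\,\dot t'-2\ip{\dot w}{\dot w'})$, to the Hessian form. A hub edge contributes $4c^2\dot t^{\,2}$. Let $\sum'$ denote the sum over unordered pairs $\{(s,i),(s',j)\}$ with $s\ne s'$ and $i\ne j$. After summing over the signs, one quarter of the Hessian form equals
\begin{multline}\label{eq:hess}
2c^2\sum_{s,i}(\alpha_{si}^2+\tau_{si}^2)+{\sum}'\big[9c^2(\alpha_{si}+\alpha_{s'j})^2-2\beta\alpha_{si}\alpha_{s'j}\big]\\
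+4{\sum}'(h^j_{si}+h^i_{s'j})^2+\sum_{k=1}^qQ_k,
\end{multline}
where, with $(s,s')$ running over ordered pairs in the first sum,
\[
Q_k:=\sum_{j\ne k}\ \sum_{s\ne s'}(3c\tau_{sk}+2g^k_{s'j})^2+4\beta\sideset{}{'}\sum_{i,j\ne k}g^k_{si}\,g^k_{s'j}.
\]
Each square bracket in \eqref{eq:hess} is at least $(9c^2-\beta/2)(\alpha_{si}+\alpha_{s'j})^2\ge0$.

To bound $Q_k$, put
\[
\bar g_k:=-\frac c2\sum_s\tau_{sk},\qquad \Gamma_k:=\sum_s\sum_{j\ne k}(g^k_{sj}-\bar g_k)^2 .
\]
For $x,z\in\R^3$ with $\sum_sx_s=0$, we have
\[
\sum_{s\ne s'}(x_s+z_{s'})^2=2\|x\|^2+2\|z\|^2-2\ip xz\ge\|z\|^2 .
\]
Taking $x_s=3c\tau_{sk}+2\bar g_k$ and $z_s=2(g^k_{sj}-\bar g_k)$ shows that the first sum in $Q_k$ is at least $4\Gamma_k$. For the second sum, use
\[
gg'\ge-\tfrac14(g-g')^2\ge-\tfrac12\big[(g-\bar g_k)^2+(g'-\bar g_k)^2\big].
\]
Each index $(s,i)$ with $i\neq k$ occurs in $2(q-2)$ of its terms. Hence $Q_k\ge(4-4\beta(q-2))\Gamma_k\ge3\Gamma_k$.

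It follows that \eqref{eq:hess} is nonnegative. If it vanishes, then $\alpha=\tau=0$, so $\bar g_k=0$ and $g=0$. In that case the matrices $h_s:=(h^j_{si})_{i,j}$, with zero diagonal, also satisfy $h_{s'}=-h_s^\top$ for all $s\ne s'$. Since $s$ takes three values, they all equal one skew-symmetric matrix. These directions form exactly the tangent space of the orbit of $X$ under ${\rm O}(q)$, acting on the last $q$ coordinates.

This orbit is a compact manifold of critical points on which $f$ is constant, and the Hessian is positive definite on its normal spaces. Therefore $f>f(X)$ at all nearby points of $\M$ off the orbit. As $f(X)>0=f(P)$, a small neighborhood of the orbit is a trap.

\medskip\noindent\emph{The error.}
At $X$ the hub edges give $\|y\|^2\ge24qc^2>0.59q$. The cross edges have squared length $3(1-c)^2$, so
\[
D^2=\big(108q(q-1)+6q\big)(1-c)^4\le108\,(16/19)^4q^2<55q^2 .
\]
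Hence $\|y\|^2>D^2/(100q)$, which proves (ii).
\end{proof}

\begin{remark}
By Lemma~\ref{lem:stable}, property (ii) persists when the sensors are moved slightly to distinct positions. At rank $d$, each sensor other than the hub has only two feasible positions, the true one and its mirror image. The truncation of $X$, which is the warm start used in \cite{TTXY}, lies exactly halfway between them.
\end{remark}

\section{Conclusion}
For fixed $d\ge2$, the worst-case rank needed to exclude traps in \eqref{eq:snl} is $\sqrt{2m}+O(1)$, even for trilateration networks with exact data. It is $\Theta(\sqrt n)$ when these networks are also range-limited and have degree at most a sufficiently large constant. So the classical bound quoted in \cite{TTXY} cannot be replaced by a logarithmic one for this purpose. What a smaller rank does guarantee, for the unregularized model with exact data, is a relative error of order $r^{-1/2}$ in the measured squared distances, and this order is sharp. Two questions remain open here: whether traps at rank $\Omega(\sqrt n)$ exist in range-limited networks whose sensors are separated by a fixed fraction of the range, and whether such traps can attract a constant fraction of random starting points.

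\end{document}
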